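\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Aset}{\mathsf A}
\newcommand{\Cset}{\mathsf C}
\newcommand{\Dset}{\mathsf D}
\newcommand{\Eset}{\mathsf E}
\newcommand{\Iset}{\mathsf I}
\newcommand{\Jset}{\mathsf J}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rmi}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Leb}{\operatorname{Leb}}
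\renewcommand{\Re}{\operatorname{Re}}

\title{How much can teleportation slow down a sampler?\\
The exponent $3/2$ for the Kick-Kac algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kick-Kac teleportation algorithm of Douc, Oliviero Durmus, Enfroy and Olsson modifies a $\pi$-invariant base kernel by replacing each entry into a region $\Cset$ with a move targeting $\pi(\cdot\mid\Cset)$. We determine how much this can increase the total variation mixing time. Suppose that the base kernel mixes within $t$ steps. When teleportation draws exactly from $\pi(\cdot\mid\Cset)$, the largest possible mixing time, over all state spaces and regions, is of order $t^{3/2}$. It is of order $t^{4/3}$ over lazy base kernels, and at most of order $t$ over reversible ones. When the teleportation kernel satisfies a one-step Doeblin condition with constant $\epsilon$, and $\Cset$ is reached in mean time at most $t$, the worst case is of order $t^{3/2}/\epsilon$. A two-step Doeblin condition does not even ensure convergence. The lower bounds come from explicit finite chains. The upper bounds match them up to universal constants, and combine Kac's theorem with an arithmetic analysis of the return time to $\Cset$.
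\end{abstract}

\section{Introduction}

Let $P$ be a Markov kernel on a general state space $(\Eset,\mathcal E)$ with invariant distribution $\pi$. Given a region $\Cset$ with $\pi(\Cset)>0$, put $\pi_\Cset=\pi(\cdot\mid\Cset)$ and let $Q$ be a $\pi_\Cset$-invariant kernel on $\Cset$. The \emph{Kick-Kac teleportation} (KKT) process $(Y_n)$ of Douc, Oliviero Durmus, Enfroy and Olsson \cite{DDEO} follows $P$ until a proposed state falls in $\Cset$. That proposal is replaced by one step of $Q$ from the last point visited in $\Cset$. If $Z_n$ records this point, then $(Y_n,Z_n)$ is a Markov chain with kernel
\begin{equation}\label{eq:R}
Rf(y,z)=\int_{\Cset^c}P(y,\rmd y')f(y',z)+P(y,\Cset)\int_\Cset Q(z,\rmd z')f(z',z').
\end{equation}
In the \emph{memoryless} case $Q(z,\cdot)=\pi_\Cset$, the process $(Y_n)$ is itself a Markov chain, with kernel
\begin{equation}\label{eq:S}
S=P\Pi,\qquad \Pi(x,\cdot)=\one_\Cset(x)\,\pi_\Cset+\one_{\Cset^c}(x)\,\delta_x .
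\end{equation}

The purpose of the construction is to accelerate $P$. Geometric ergodicity of $R$ is proved in \cite[Theorem~3.8]{DDEO} under drift and minorization conditions, with no reversibility assumption, but the rate is not compared with that of $P$. The natural strengthening would say that a good teleportation kernel never makes convergence much slower. We show that this is false even for exact teleportation, and we find the best bound that is true: a mixing time $t$ can grow to order $t^{3/2}$, and no further.

The mechanism is simple. Under $P$, a slightly long excursion from $\Cset$ may tend to be followed by another one. These delays accumulate and quickly randomize the times of later visits to $\Cset$. Teleportation makes the excursions independent, so that the delays largely cancel and the chain becomes almost periodic. The same mechanism is known in spectroscopy as motional narrowing \cite{Anderson}. Its strength here is limited by the fact that return times are integers, and this is where the exponent $3/2$ comes from.

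Two lines of earlier work are close to ours. The first is quantitative renewal theory. For a chain with an atom whose return time has an exponential moment on the scale $t$, and equals one with probability bounded below, Baxendale \cite[Section~3.1]{Baxendale} obtains a relaxation time of order $t^3$. He shows with a two-point return law that the cube is optimal. Much better bounds hold for reversible chains \cite{Baxendale,Jerison}. Our example also uses a two-point law, but in our problem the return law must be that of a set under a rapidly mixing kernel. We prove that this constraint halves the exponent and makes an aperiodicity assumption unnecessary. The arithmetic of cycle lengths also governs the example of Gerencs\'er \cite{Gerencser}, where it produces a speedup.

The second line concerns lumping and averaging over the blocks of a partition. Indeed, $\Pi$ averages over a partition with a single nontrivial block. For reversible chains, averaging does not increase the mixing time measured in Frobenius norm \cite{ChoiWang2}. In total variation, Hermon and Peres \cite{HermonPeres} answered a question of Aldous and Fill \cite[Open Problem~4.45]{AldousFill} by showing that lumping many pairs of states can cost a logarithmic factor. For non-reversible chains, Choi and Wang \cite{ChoiWang} observe that averaging the sampler of \cite{DHN} turns a mixing time of order $n$ into one of order $n^2$. Both examples use an unbounded number of blocks, so neither is of the form \eqref{eq:S}. We know of no earlier determination of the worst case for a single region.

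Writing $t$ for a bound on the mixing time of $P$, we
\begin{itemize}
\item show that the worst mixing time of the memoryless process, over base kernels with holding probability at least $h\in[0,1/2]$, is of order
\begin{equation}\label{eq:Gamma}
t\,\Gamma(t,h),\qquad \Gamma(t,h):=\min\{t^{1/2},(t/h)^{1/3}\},
\end{equation}
with the convention $\Gamma(t,0)=t^{1/2}$;
\item show that the worst mixing time of $R$ is of order $t^{3/2}/\epsilon$ when $Q$ satisfies a one-step Doeblin condition with constant $\epsilon$ and $\Cset$ is reached in mean time at most $t$;
\item exhibit a KKT process on six states whose law does not converge, although $P$ is irreducible and aperiodic and $Q$ is exactly stationary after two steps;
\item prove that the memoryless process mixes in time $O(t)$ if $P$ is reversible, and in time $O(t)$ in the Ces\`aro sense for every $P$.
\end{itemize}
Thus the slowdown of the memoryless process affects its law at a given time, which is the quantity bounded in \cite[Theorem~3.8]{DDEO}. It does not affect the worst-case order of the error of ergodic averages of bounded functions.

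\subsection*{Outline and main results}

Section~\ref{sec:prelim} introduces the assumptions and recalls what we need from Kac's theorem. Section~\ref{sec:lower} contains the lower bound (Theorem~\ref{thm:lower}) and the six-state example (Proposition~\ref{prop:periodic}). In Section~\ref{sec:upper} we prove the upper bound (Theorem~\ref{thm:upper}). The two theorems match when $h=0$ or $\epsilon=1$, and we make no claim of sharpness when both $h>0$ and $\epsilon<1$. In Section~\ref{sec:memoryless} we remove the hitting time assumption for the memoryless process, and treat reversible kernels and ergodic averages (Theorem~\ref{thm:memoryless}). Two longer arguments are placed in Appendix~\ref{sec:appendix}.

\section{Mixing times and Kac's formula}\label{sec:prelim}

The $\sigma$-field $\mathcal E$ is assumed to be countably generated. We set $\tv{\xi-\xi'}=\sup_\Aset|\xi(\Aset)-\xi'(\Aset)|$. For a Markov kernel $F$ with invariant distribution $\pi_F$, let
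\[
d_F(n)=\sup_x\tv{F^n(x,\cdot)-\pi_F},\qquad \tmix(F)=\inf\{n\ge1:d_F(n)\le1/4\}.
\]
Recall that $d_F$ is nonincreasing and that $d_F(k\,\tmix(F))\le2^{-k}$. The law of the chain $(X_n)$ with kernel $F$ and initial distribution $\xi$ is denoted by $\PP^F_\xi$, and the superscript is omitted when $F=P$. We write $\theta$ for the shift and
\[
\sigma_\Cset=\inf\{n\ge1:X_n\in\Cset\},\qquad \tau_\Aset=\inf\{n\ge0:X_n\in\Aset\}.
\]
The letters $K$ and $c$ denote positive universal constants, which may change from line to line, and $u\lesssim v$ means $u\le Kv$. On $\TT=\mathbb R/\mathbb Z$ we write $\ee(\omega)=\exp(2\uppi\rmi\omega)$, and $\|\omega\|$ is the distance from $\omega$ to the nearest integer.

Our assumptions involve an integer $t\ge1$ and numbers $h\in[0,1/2]$ and $\epsilon\in(0,1]$.
\begin{enumerate}[label=\textsf{(H\arabic*)}]
\item\label{H1} The kernel $P$ leaves $\pi$ invariant, $\tmix(P)\le t$, and $P(x,\cdot)\ge h\delta_x$ for all $x\in\Eset$. Moreover, $\pi(\Cset)>0$.
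\item\label{H2} For all $x\in\Eset$, $\PE_x[\sigma_\Cset]\le t$.
\item\label{H3} The kernel $Q$ leaves $\pi_\Cset$ invariant, and there is a probability measure $\nu$ on $\Cset$ with $Q(z,\cdot)\ge\epsilon\nu$ for all $z\in\Cset$.
\end{enumerate}
The value $h=0$ imposes no holding condition, and $h=1/2$ corresponds to lazy kernels. The value $\epsilon=1$ forces $\nu=\pi_\Cset$ and corresponds to the memoryless process.

Under \ref{H1}, $\pi$ is the only invariant distribution of $P$. Kac's theorem \cite[Corollary~2.6]{DDEO} then states that, for measurable $f\ge0$,
\begin{equation}\label{eq:kac}
\pi(f)=\pi(\Cset)\,\PE_{\pi_\Cset}\Big[\sum_{k=1}^{\sigma_\Cset}f(X_k)\Big].
\end{equation}
If $Q$ preserves $\pi_\Cset$, then $R$ has an invariant distribution $\check\pi$ with first marginal $\pi$ \cite[Proposition~3.2]{DDEO}. Define a finite measure on the positive integers by
\[
\varrho(j)=\pi(\Cset)\,\PP_{\pi_\Cset}(\sigma_\Cset=j).
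\]
Applying \eqref{eq:kac} to $f=1$ and to functions vanishing outside $\Cset$ gives
\begin{equation}\label{eq:kac2}
\sum_j j\varrho(j)=1,\qquad \PP_{\pi_\Cset}(X_{\sigma_\Cset}\in\cdot)=\pi_\Cset .
\end{equation}
By stationarity,
\[
\PP_\pi(\sigma_\Cset=j)=\PP_\pi(X_1,\dots,X_{j-1}\notin\Cset)-\PP_\pi(X_0,\dots,X_{j-1}\notin\Cset)=\sum_{k\ge j}\varrho(k).
\]
Hence, under \ref{H2},
\begin{equation}\label{eq:second}
\sum_j j^2\varrho(j)\le2\,\PE_\pi[\sigma_\Cset]\le2t .
\end{equation}

\section{Slow Kick-Kac teleportation processes}\label{sec:lower}

\subsection{A sampler on two loops}

\begin{theorem}\label{thm:lower}
There are universal constants $t_0$ and $K$ with the following property. Let $t\ge t_0$, $h\in[0,1/2]$ and $\epsilon\in(0,1]$, and suppose that $h=0$ or $\epsilon=1$. Then there exist a finite set $\Eset$ with uniform distribution $\pi$, a two-point region $\Cset$, kernels $P$ and $Q$ satisfying \ref{H1}--\ref{H3}, and an initial state such that, for all $n\ge0$,
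\begin{equation}\label{eq:lower}
\tv{\Law(Y_n)-\pi}\ge\frac13\exp\Big(-\frac{K\epsilon n}{t\,\Gamma(t,h)}\Big).
\end{equation}
In particular, $\tmix(R)\gtrsim t\,\Gamma(t,h)/\epsilon$, and if $\epsilon=1$ then $\tmix(S)\gtrsim t\,\Gamma(t,h)$.
\end{theorem}

To describe the example, take an integer $\ell\ge2$, put $d=\max\{1,\lceil h\ell\rceil\}$, and let
\[
\Eset=\{(i,k):i\in\{0,1\},\ 0\le k<d(\ell+i)\},\qquad \Cset=\{(0,0),(1,0)\}.
\]
The space consists of two loops, of lengths $d\ell$ and $d(\ell+1)$. For $\kappa\in(0,1)$, the kernel $F_\kappa$ moves $(i,k)$ to $(i,k+1)$, except at the last point of loop $i$. From that point it moves to $(1-i,0)$ with probability $\kappa$ and to $(i,0)$ otherwise. Each $F_\kappa$ is doubly stochastic. We take
\begin{equation}\label{eq:example}
P=h\,\Id+(1-h)F_{1/\ell},\qquad
Q=\begin{pmatrix}\epsilon/2&1-\epsilon/2\\1-\epsilon/2&\epsilon/2\end{pmatrix}.
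\end{equation}
Then $Q$ is reversible and \ref{H3} holds with $\nu=\pi_\Cset$. The base chain stays on the same loop for about $\ell$ laps, which is long enough to randomize its position.

\begin{lemma}\label{lem:base}
The kernel $P$ in \eqref{eq:example} satisfies $\tmix(P)\lesssim d\ell^2$ and $\sup_x\PE_x[\sigma_\Cset]\lesssim d\ell$.
\end{lemma}

This is shown by counting paths in Appendix~\ref{sec:base}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\lfloor c\,\Gamma(t,h)\rfloor$, where $c\le1$ is a small constant. Then $d\ell^2\le\ell^2+h\ell^3\le2c^2t$, so Lemma~\ref{lem:base} gives \ref{H1} and \ref{H2} for a suitable $c$. Since $\Gamma(t,h)\ge t^{1/3}$, we can make $\ell$ exceed any universal constant by the choice of $t_0$. Also, $d\ell^2\ge\max\{\ell^2,h\ell^3\}\gtrsim t$, whence
\begin{equation}\label{eq:scale}
d\ell^3\gtrsim t\,\Gamma(t,h).
\end{equation}

Put $\kappa=1-\epsilon/2$ and start from $Y_0=y_0:=(0,1)$ and $Z_0=(0,0)$. We claim that
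\begin{equation}\label{eq:lawY}
\Law(Y_n)=\delta_{y_0}\big(h\,\Id+(1-h)F_\kappa\big)^n .
\end{equation}
If $h=0$, then $Z_n=(i,0)$ whenever $Y_n$ is on loop $i$, and $(Y_n)$ is a Markov chain with kernel $F_\kappa$. If $\epsilon=1$, then $S=h\Pi+(1-h)F_{1/2}$. The distributions giving equal mass to the two points of $\Cset$ are fixed by $\Pi$, and they form a class that contains $\delta_{y_0}$ and is preserved by $S$. So \eqref{eq:lawY} holds in both cases.

We next construct an eigenfunction of $F_\kappa$. For a complex number $x$, set
\[
w=\frac{2\uppi\rmi+x}{\ell+1/2},\qquad \lambda_0=e^{w/d},\qquad a_0=1,\qquad a_1=\frac{e^{x-w/2}-\epsilon/2}{1-\epsilon/2},
\]
and $g(i,k)=a_i\lambda_0^k$. Note that $\lambda_0^{d\ell}=e^{x-w/2}$ and $\lambda_0^{d(\ell+1)}=e^{x+w/2}$. The identity $F_\kappa g=\lambda_0g$ holds everywhere, except possibly at the last point of loop $1$. There it reads $(e^{x+w/2}-\epsilon/2)a_1=1-\epsilon/2$, which is equivalent to
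\begin{equation}\label{eq:char}
(e^x-1)(e^x+1-\epsilon)=\epsilon\,e^x\big(\cosh(w/2)-1\big).
\end{equation}
Consider the circle $|x|=30\epsilon/\ell^2$. For large $\ell$, uniformly in $\epsilon$, the left-hand side of \eqref{eq:char} has modulus at least $15\epsilon/\ell^2$ on this circle, and the right-hand side has modulus at most $10\epsilon/\ell^2$. The left-hand side vanishes at $0$. By Rouch\'e's theorem, \eqref{eq:char} has a solution inside the circle. For this solution,
\[
\big|\log|\lambda_0|\big|\le\frac{30\epsilon}{d\ell^3},\qquad 0<|1-\lambda_0|\lesssim\frac1{d\ell},\qquad \max_\Eset\big||g|-1\big|\lesssim\frac1\ell .
\]
The kernel in \eqref{eq:lawY} has the eigenfunction $g$ with eigenvalue $\lambda=h+(1-h)\lambda_0\ne1$, so that $\pi(g)=0$. In both of our cases $h\le\epsilon d/\ell$, and therefore
\[
|\lambda|^2=h+(1-h)|\lambda_0|^2-h(1-h)|1-\lambda_0|^2\ge1-\frac{K\epsilon}{d\ell^3}.
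\]
Finally,
\[
|\lambda|^n|g(y_0)|=|\PE[g(Y_n)]-\pi(g)|\le2\max_\Eset|g|\;\tv{\Law(Y_n)-\pi}.
\]
For large $\ell$ the distance is thus at least $|\lambda|^n/3$, and \eqref{eq:scale} gives \eqref{eq:lower}.
\end{proof}

\begin{remark}
Take $\epsilon=1$ and $h=t^{-1/2}$, so that $\Gamma(t,h)=t^{1/2}$. The base kernel is finite and irreducible, and $P(z,\Cset)\ge h>0$ on $\Cset$. All the assumptions of \cite[Theorem~3.8]{DDEO} then hold, with $\Cset$ itself as the small set for $Q$. By \eqref{eq:lower}, any geometric rate $\rho$ valid in that theorem satisfies $\log(1/\rho)\lesssim t^{-3/2}$, whereas $d_P(n)\le2^{-\lfloor n/t\rfloor}$.
\end{remark}

\subsection{A periodic KKT process}

The one-step condition \ref{H3} cannot be replaced by a bound on the mixing time of $Q$.

\begin{proposition}\label{prop:periodic}
There exist an irreducible and aperiodic kernel $P$ on six states with uniform invariant distribution $\pi$, a region $\Cset$, and a kernel $Q$ with $Q^2(z,\cdot)=\pi_\Cset$ for all $z\in\Cset$, such that, from a suitable initial state, $\tv{\Law(Y_n)-\pi}\ge1/3$ for all $n$.
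\end{proposition}

\begin{proof}
Let $\Cset=\{0,1\}^2$ and $\Eset=\Cset\cup\{u_0,u_1\}$. The kernel $P$ sends $(i,i)$ to $u_i$, and sends each of the other four states to a uniform point of $\Cset$. It is doubly stochastic, irreducible and aperiodic. The kernel $Q$ sends $(i,j)$ to $(j,k)$, where $k$ is a fair bit, so that $Q^2(z,\cdot)=\pi_\Cset$.

Suppose that $Y_n=Z_n=(i,j)$. The next visit to $\Cset$ takes place at time $n'=n+2$ if $i=j$ and at time $n'=n+1$ otherwise. It is made at a point with first coordinate $j$, and $n'+j\equiv n+i\pmod2$. Start from $Y_0=Z_0=(0,0)$. Whenever $Y_n\in\Cset$, its first coordinate then has the parity of $n$. At each time, two of the six states therefore have probability zero.
\end{proof}

With the small set $\Dset=\{(0,0)\}$, this example satisfies every assumption of \cite[Theorem~3.8]{DDEO} except $\inf_{z\in\Dset}P(z,\Cset)>0$. That assumption cannot be dropped, even when $P$ and $Q$ are both uniformly ergodic.

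\section{An upper bound on the mixing time of the KKT process}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is a universal constant $K$ such that, under \ref{H1}--\ref{H3},
\[
\tmix(R)\le K\,t\,\Gamma(t,h)/\epsilon .
\]
\end{theorem}

The constant does not depend on the state space or on $\pi(\Cset)$. The proof has three steps. We first show that the return time to $\Cset$ can be almost periodic at only a few frequencies. We then transfer this property to the time between regenerations of $R$. Finally, Parseval's identity shows that a suitably chosen regeneration time has almost the same law for all initial states. The use of level sets of a characteristic function, and of their difference sets, is in the spirit of Hal\'asz \cite{Halasz}.

Throughout this section we assume \ref{H1}--\ref{H3} and put
\[
b=107t,\qquad L=\Gamma(b,h),\qquad \Iset=\{\omega\in\TT:\|\omega\|\le1/(4b)\}.
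\]
Note that $L^3\ge b$ and $bL\lesssim t\,\Gamma(t,h)$.

\subsection{Resonant frequencies of the return time}

Define
\[
\Psi(\omega)=\sum_j\varrho(j)\big(1-\ee(j\omega)\big).
\]
Any function $\Theta$ of this form, with $\varrho$ replaced by an arbitrary finite measure on the integers, satisfies $\Re\Theta\ge0$ and
\begin{equation}\label{eq:subadd}
|\Theta(\omega-\omega')|\le4\max\{|\Theta(\omega)|,|\Theta(\omega')|\}.
\end{equation}
This follows from the Cauchy--Schwarz inequality and the identities $1-u\bar v=(1-u)+(1-\bar v)-(1-u)(1-\bar v)$ and $|1-u|^2=2\Re(1-u)$, for $|u|=|v|=1$.

The next lemma is the only place in this section where the bound on $\tmix(P)$ is used.

\begin{lemma}\label{lem:phase}\
\begin{enumerate}[(i)]
\item If $\omega\in\Iset$, then $|\Psi(\omega)|\ge6\|\omega\|$ and $\Re\Psi(\omega)\le b\|\omega\|^2$.
\item If $\omega\notin\Iset$, then $\sum_j\varrho(j)\|j\omega\|\ge1/(14b)$.
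\end{enumerate}
\end{lemma}

\begin{proof}
For real $\omega$ with $|\omega|\le1/(4b)$, Taylor's formula, \eqref{eq:kac2} and \eqref{eq:second} give
\[
|\Psi(\omega)+2\uppi\rmi\omega|\le4\uppi^2t\omega^2\le b\omega^2\le|\omega|/4 ,
\]
which proves (i).

For (ii), write $\phi=\sum_j\varrho(j)\|j\omega\|$. Let $H_n=n+\sigma_\Cset\circ\theta^n$ be the time of the first visit to $\Cset$ after $n$. Since $H_n-H_{n-1}=\one_\Cset(X_n)\,\sigma_\Cset\circ\theta^n$, stationarity and the triangle inequality give
\[
\PE_\pi\|\omega(H_n-H_0)\|\le n\phi .
\]
By \ref{H2}, $\PP_\pi(H_0>100t)\le1/100$. For $n\ge b$, the conditional law of $X_n$ given $X_0,\dots,X_{100t}$ is within $2^{-7}$ of $\pi$. Let $H$ and $H'$ be independent, each with the law of $\sigma_\Cset$ under $\PP_\pi$. Restricting to $\{H_0\le100t\}$ and using $0\le\|\cdot\|\le1/2$, we obtain, for $n\ge b$,
\[
\PE\|\omega(n+H'-H)\|\le n\phi+\tfrac12\big(2^{-7}+\tfrac1{100}\big)\le n\phi+\tfrac1{100}.
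\]
Apply this with $n=b$ and with $n=b+k$, where $1\le k\le b$. The triangle inequality yields $\|k\omega\|\le3b\phi+1/50$. Since $\omega\notin\Iset$, we may take $k=\lceil1/(4\|\omega\|)\rceil$, for which $\|k\omega\|\ge1/4$. Hence $\phi\ge1/(14b)$.
\end{proof}

Part (ii) controls the first moment of the phase error $\|j\omega\|$, whereas $\Re\Psi$ is comparable to its second moment. The gap between these two moments is the source of the slowdown in Section~\ref{sec:lower}. The following result limits this gap and also counts the frequencies at which it can be large. For $s>0$, let
\[
\Omega_s=\{\omega\in\TT:|\Psi(\omega)|\le s/(bL)\}.
\]

\begin{proposition}\label{prop:resonance}
There are universal constants $s_0>0$ and $K$ such that the following holds for $0<s\le L/112$.
\begin{enumerate}[(i)]
\item If $s<s_0$, then $\Omega_s\subset\Iset$.
\item The set $\Omega_s$ is a union of at most $K(1+s^6)$ sets of diameter at most $1/(4b)$.
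\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{sec:resonance}.

\subsection{Regeneration cycles}

We use the splitting technique of Nummelin \cite{Nummelin}. Write $Q=\epsilon\nu+(1-\epsilon)Q_0$, where $Q_0$ is a Markov kernel, chosen arbitrarily if $\epsilon=1$. At each teleportation, an independent coin selects $\nu$ with probability $\epsilon$ and $Q_0$ otherwise. A time at which $\nu$ is selected is a \emph{regeneration}. At such a time the chain $(Y_n,Z_n)$ restarts, independently of the past, from the image $\bar\nu$ of $\nu$ under $z\mapsto(z,z)$. By \ref{H2}, the first regeneration time $\tau$ satisfies
\begin{equation}\label{eq:tau}
\PE[\tau]\le\sum_{i\ge1}(1-\epsilon)^{i-1}t=t/\epsilon
\end{equation}
for every initial distribution.

The times between regenerations are independent copies of the following variable $B$. Let $(\zeta_i)_{i\ge1}$ be a chain with kernel $Q_0$ and $\zeta_1\sim\nu$. Given this chain, let the variables $\sigma_i$ be independent with laws $\PP_{\zeta_i}(\sigma_\Cset\in\cdot)$. Put $B_0=0$ and $B_i=\sigma_1+\dots+\sigma_i$. Then $B=B_G$, where $G$ is independent of the rest and $\PP(G=i)=\epsilon(1-\epsilon)^{i-1}$ for $i\ge1$.

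Iterating $\pi_\Cset=\epsilon\nu+(1-\epsilon)\pi_\Cset Q_0$ shows that $\zeta_G\sim\pi_\Cset$. This is the mixture representation of Hobert and Robert \cite{HobertRobert}. In particular, $\sigma_G$ has law $\varrho/\pi(\Cset)$, and
\begin{equation}\label{eq:B}
\PE[B]=\frac{\PE[\sigma_G]}{\epsilon}=\frac1{\epsilon\pi(\Cset)}\le\frac t\epsilon,\qquad
\PP(B=j)\le\epsilon\sum_{i\ge1}\PP(B_i=j)\le\epsilon ,
\end{equation}
where the last inequality holds because $(B_i)$ is strictly increasing. Set
\[
\Phi(\omega)=\epsilon\pi(\Cset)\,\PE[1-\ee(\omega B)],\qquad T_0=bL/\epsilon,\qquad \Omega'_s=\{\omega\in\TT:|\Phi(\omega)|\le s/T_0\}.
\]

\begin{lemma}\label{lem:levels}
There are universal constants $0<s_1\le c_0$ such that
\begin{enumerate}[(i)]
\item $|\Phi(\omega)|\ge\|\omega\|$ for all $\omega\in\Omega'_{s_1}$;
\item $\Leb(\Omega'_s)\lesssim s^7/T_0$ for $s_1\le s\le c_0L$.
\end{enumerate}
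\end{lemma}

\begin{proof}
Let $U=\ee(\omega B_{G-1})$ and $V=\ee(\omega\sigma_G)$. The law of $B_{G-1}$ is $\epsilon\delta_0+(1-\epsilon)\Law(B)$, and $UV=\ee(\omega B)$. It follows that
\[
\Phi(\omega)=\pi(\Cset)\,\PE[U(1-V)],\qquad \Psi(\omega)=\pi(\Cset)\,\PE[1-V].
\]
For the same reasons, $\pi(\Cset)\PE|1-U|^2\le2\Re\Phi(\omega)/\epsilon$ and $\pi(\Cset)\PE|1-V|^2=2\Re\Psi(\omega)$. By the Cauchy--Schwarz inequality,
\[
|\Psi-\Phi|^2\le4\epsilon^{-1}\Re\Phi\,\Re\Psi .
\]
At every frequency, therefore, either $|\Phi|\ge|\Psi|/2$ or $16|\Phi|\Re\Psi\ge\epsilon|\Psi|^2$. Using $\Re\Psi\le|\Psi|$ and Lemma~\ref{lem:phase}(i), we get
\begin{equation}\label{eq:compare}
|\Phi|\ge\epsilon|\Psi|/16\ \text{ on }\TT,\qquad |\Phi(\omega)|\ge\min\{\|\omega\|,\epsilon/b\}\ \text{ on }\Iset .
\end{equation}

Let $c_0=1/(16\cdot112)$ and $s\le c_0L$. The first bound in \eqref{eq:compare} gives $\Omega'_s\subset\Omega_{16s}$, and Proposition~\ref{prop:resonance} applies to the latter set. Since $4s/T_0<\epsilon/b$, the second bound gives
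\begin{equation}\label{eq:local}
\|\omega\|\le|\Phi(\omega)|\le4s/T_0\qquad\text{for }\omega\in\Iset\cap\Omega'_{4s}.
\end{equation}
With $s_1=\min\{c_0,s_0/32\}$ we have $\Omega'_{s_1}\subset\Iset$, and (i) follows. For $s\ge s_1$, the set $\Omega'_s$ is a union of at most $Ks^6$ sets of diameter at most $1/(4b)$. By \eqref{eq:subadd}, the difference of two points in one of these sets belongs to $\Iset\cap\Omega'_{4s}$. By \eqref{eq:local}, each of the sets has in fact diameter at most $4s/T_0$. This proves (ii).
\end{proof}

\subsection{A regeneration time with a smooth law}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T=AT_0$, where $A\ge1$ is a universal constant chosen below. Independently of the process, let $M$ be one plus the sum of four independent geometric variables on $\{0,1,\dots\}$, each with mean $\epsilon\pi(\Cset)T$. Let $W$ be the total length of the first $M$ cycles after $\tau$. Then $W$ is independent of $\tau$, and its law does not depend on the initial distribution. By \eqref{eq:B}, $\PE[W]=\PE[B]+4T\le5T$. Writing $p_j=\PP(W=j)$, we have
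\[
\sum_jp_j\,\ee(j\omega)=\frac{\PE[\ee(\omega B)]}{(1+T\Phi(\omega))^4}.
\]

Fix an integer $k$ with $0\le k\le b/\epsilon$, so that $k\le T/A$. Parseval's identity and $\Re\Phi\ge0$ give
\[
\sum_j(p_j-p_{j-k})^2\le\int_\TT\frac{|\PE[\ee(\omega B)]|^2\,|1-\ee(k\omega)|^2}{\max\{1,T|\Phi(\omega)|\}^8}\,\rmd\omega .
\]
We split the integral into three parts. By Lemma~\ref{lem:levels}(i), the part over $\Omega'_{s_1}$ is at most
\[
\int_{\mathbb R}\frac{(2\uppi k\omega)^2}{\max\{1,T|\omega|\}^8}\,\rmd\omega\lesssim\frac{k^2}{T^3}\le\frac1{A^2T}.
\]
By Lemma~\ref{lem:levels}(ii) and a dyadic decomposition, the part over $\Omega'_{c_0L}\setminus\Omega'_{s_1}$ is at most
\[
K\sum_{i\ge0}\frac{(2^{i+1}s_1)^7}{T_0\,(A2^is_1)^8}\lesssim\frac1{A^8T_0}=\frac1{A^7T}.
\]
Finally, $\int_\TT|\PE[\ee(\omega B)]|^2\rmd\omega=\sum_j\PP(B=j)^2\le\epsilon$ by \eqref{eq:B}. Since $L^8\ge bL$, the remaining part is at most $4\epsilon(Ac_0L)^{-8}\lesssim1/(A^7T)$. Altogether,
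\[
\sum_j(p_j-p_{j-k})^2\lesssim\frac1{A^2T}.
\]
The Cauchy--Schwarz and Markov inequalities now give
\[
\tv{\Law(W)-\Law(W+k)}\le\sum_{1\le j\le500T}|p_j-p_{j-k}|+\PP(W>500T)\le\frac KA+\frac1{100}.
\]
Choose $A$ so that $K/A\le1/100$. By \eqref{eq:tau}, $\PP(\tau>b/\epsilon)\le1/100$. Hence, for every initial distribution,
\begin{equation}\label{eq:smooth}
\tv{\Law(\tau+W)-\Law(W)}\le3/100 .
\end{equation}

For an initial distribution $\xi$ on $\Eset\times\Cset$, let $q_\xi(j)$ be the probability that $\tau+W=j$. As $\tau+W$ is the $(M+1)$th regeneration time and $M$ is independent of the process,
\[
\xi R^n\ge\sum_{j\le n}q_\xi(j)\,\bar\nu R^{n-j}.
\]
Thus $\xi R^n$ and $\check\pi=\check\pi R^n$ have a common minorant of mass $\sum_{j\le n}\min\{q_\xi(j),q_{\check\pi}(j)\}$. By \eqref{eq:smooth} and $\PE[\tau+W]\le6T$, this mass is at least $1-6/100-6T/n$. Consequently $d_R(n)\le1/4$ for $n\ge60T$. Since $T=AbL/\epsilon\lesssim t\,\Gamma(t,h)/\epsilon$, the theorem follows.
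\end{proof}

\section{The memoryless process with an arbitrary region}\label{sec:memoryless}

For exact teleportation, no bound on the time needed to reach $\Cset$ is required.

\begin{theorem}\label{thm:memoryless}
There is a universal constant $K$ such that the following holds under \ref{H1}.
\begin{enumerate}[(i)]
\item $\tmix(S)\le K\,t\,\Gamma(t,h)$.
\item For all measurable $f:\Eset\to[0,1]$, $x\in\Eset$ and $N\ge1$,
\[
\Big|\frac1N\sum_{n=0}^{N-1}S^nf(x)-\pi(f)\Big|\le\frac{Kt}N,\qquad
\PE^S_x\Big[\Big(\frac1N\sum_{n=0}^{N-1}f(X_n)-\pi(f)\Big)^2\Big]\le\frac{Kt}N .
\]
\item If $P$ is $\pi$-reversible, then $\tmix(S)\le Kt$.
\end{enumerate}
\end{theorem}

Part (i) and Theorem~\ref{thm:lower} together establish the order \eqref{eq:Gamma}. Part (iii) shows that the effect found in \cite{HermonPeres} cannot be produced by lumping a single set. The proof passes through hitting times of large sets, an idea that we take from \cite{Oliveira,PeresSousi}. Kac's theorem shows that teleportation can at most double such hitting times.

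\begin{lemma}\label{lem:hitting}
Assume \ref{H1} and let $\Aset\in\mathcal E$ be disjoint from $\Cset$. Then
\[
\sup_x\PE^S_x[\tau_\Aset]\le2\sup_x\PE_x[\tau_\Aset].
\]
\end{lemma}

\begin{proof}
Let $u(x)=\PE_x[\tau_\Aset]$. We may assume that $u^*=\sup u$ is finite. Put $p=\PP_{\pi_\Cset}(\tau_\Aset<\sigma_\Cset)$ and $\eta=\PP_{\pi_\Cset}(X_{\sigma_\Cset}\in\cdot\,,\ \sigma_\Cset<\tau_\Aset)$. By \eqref{eq:kac2}, $\pi_\Cset-\eta$ is a nonnegative measure of mass $p$. The strong Markov property gives
\[
1\le\PE_{\pi_\Cset}[\sigma_\Cset\wedge\tau_\Aset]=(\pi_\Cset-\eta)(u)\le pu^* .
\]
Under $\PP^S_{\pi_\Cset}$, the excursions from $\Cset$ are independent copies of $(X_0,\dots,X_{\sigma_\Cset-1})$ under $\PP_{\pi_\Cset}$. Hence
\[
\PE^S_{\pi_\Cset}[\tau_\Aset]=\sum_{i\ge0}(1-p)^i\,\PE_{\pi_\Cset}[\sigma_\Cset\wedge\tau_\Aset]\le u^* .
\]
From an arbitrary state, $\PE^S_x[\tau_\Aset]\le\PE_x[\sigma_\Cset\wedge\tau_\Aset]+\PE^S_{\pi_\Cset}[\tau_\Aset]\le2u^*$.
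\end{proof}

\begin{lemma}\label{lem:dichotomy}
Under \ref{H1}, either $\tmix(S)\le200t$ or $\sup_x\PE_x[\sigma_\Cset]\le4040t$.
\end{lemma}

\begin{proof}
Let $\Aset=\{x\notin\Cset:\PP_x(\sigma_\Cset\le100t)\le1/10\}$. If $\pi(\Aset)<1/2$, then $P^t(x,\Aset^c)\ge1/4$ for every $x$. Hence $\PP_x(\sigma_\Cset\le101t)\ge1/40$ for every $x$, which gives the second alternative.

If $\pi(\Aset)\ge1/2$, then $P^t(x,\Aset)\ge1/4$ for every $x$. Hence $\PE_x[\tau_\Aset]\le4t$, and $\PE^S_x[\tau_\Aset]\le8t$ by Lemma~\ref{lem:hitting}. The chains with kernels $P$ and $S$ can be coupled to agree before $\sigma_\Cset$. Since $\pi S=\pi$, for $y\in\Aset$ and $n\ge100t$ we get
\[
\tv{S^n(y,\cdot)-\pi}\le\tv{S^{100t}(y,\cdot)-\pi}\le1/10+2^{-100}.
\]
The strong Markov property at $\tau_\Aset$ yields $d_S(200t)\le8/100+1/10+2^{-100}<1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memoryless}]
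(i) In the first alternative of Lemma~\ref{lem:dichotomy} there is nothing to prove. In the second, apply Theorem~\ref{thm:upper} with $\epsilon=1$ and with $4040t$ in place of $t$, and note that $\tmix(S)\le\tmix(R)$.

(ii) Let $\bar f=f-\pi(f)$. We claim that $|\sum_{n<N}S^n\bar f|\lesssim t$ everywhere, for all $N$. In the first alternative this follows from $\sum_nd_S(n)\le400t$. In the second, observe that
\[
\Big|\sum_{n<N}f(X_n)-\sum_{n<N}f(X_{\sigma_\Cset+n})\Big|\le\sigma_\Cset .
\]
The expectation of the second sum under $\PP^S_\xi$ does not depend on $\xi$, and $\PE^S_\xi[\sigma_\Cset]=\PE_\xi[\sigma_\Cset]\le4040t$. Comparing $\xi=\delta_x$ with $\xi=\pi$ proves the claim, which is the first inequality. The second follows from
\[
\PE^S_x\Big[\Big(\sum_{n<N}\bar f(X_n)\Big)^2\Big]\le2\sum_{n<N}\PE^S_x\Big[\bar f(X_n)\sum_{j<N-n}S^j\bar f(X_n)\Big]\lesssim Nt .
\]

(iii) We combine (ii) with a maximal inequality, as in Basu, Hermon and Peres \cite{BHP}. Stein's theorem \cite{Stein} states that $\|\sup_{n\ge0}|F^ng|\|_{L^2(\pi)}\le K\|g\|_{L^2(\pi)}$ for every $\pi$-reversible Markov kernel $F$ and every $g\in L^2(\pi)$, with a universal constant $K$.

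Let $L^2_0$ be the subspace of centered functions. Since $d_P(kt)\le2^{-k}$, the spectral measure under $P$ of a bounded centered function is supported by $[-2^{-1/t},2^{-1/t}]$. Such functions are dense in $L^2_0$, so $P$ has norm at most $2^{-1/t}$ on $L^2_0$. The kernel $\Pi$ acts on $L^2(\pi)$ as an orthogonal projection that fixes the constants. Hence $F=\Pi P\Pi$ is $\pi$-reversible and obeys the same norm bound. Moreover, $S^j=PF^{j-1}$ for $j\ge2$.

For $f:\Eset\to[0,1]$ and $N\ge2$, let $f^*=\sup_{j\ge N}|S^j\bar f|$, which takes values in $[0,1]$. Stein's theorem, applied to $g=F^{N-1}\bar f$, gives $\pi(f^*)\lesssim2^{-(N-1)/t}$. For $0\le n<N$ we have $|S^{2N}\bar f|\le S^nf^*$. Averaging over $n$ and applying (ii) to $f^*$, we obtain
\[
d_S(2N)\lesssim2^{-(N-1)/t}+t/N .
\]
It remains to take for $N$ a large universal multiple of $t$.
\end{proof}

\begin{remark}
The general KKT process of \cite[Section~4]{DDEO} is a KKT process whose base kernel $\bar P$ adjoins an independent uniform variable to each step of $P$. This kernel has the same mixing time as $P$, and it is reversible when $P$ is. Theorem~\ref{thm:memoryless} with $h=0$ therefore applies to the memoryless version of that process. By \cite[Section~4.2]{DDEO}, this covers the hybrid sampler of Brockwell and Kadane \cite{BrockwellKadane} after deletion of the visits to its artificial atom.
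\end{remark}

\appendix

\section{Proofs of the technical results}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:base}}\label{sec:base}

The set $\Cset$ is reached after at most $d(\ell+1)$ moves of $F:=F_{1/\ell}$, and each move takes at most two steps of $P$ on average. This gives the bound on $\PE_x[\sigma_\Cset]$. For the mixing time, we establish a Doeblin condition.

Let $o=(0,0)$ and let $v\in[3\ell^2,20\ell^2]$ be an integer. Write $v=\alpha\ell+\beta(\ell+1)$ with integers $\alpha$ and $1\le\beta\le\ell$. Then $\ell\le\alpha\le20\ell$. For each $\alpha_1\in\{1,\dots,\alpha\}$, consider the path from $o$ to $o$ made of $\alpha_1$ laps of loop $0$, then $\beta$ laps of loop $1$, then $\alpha-\alpha_1$ laps of loop $0$. It has length $dv$ and changes loop exactly twice. Summing over $\alpha_1$,
\begin{equation}\label{eq:oo}
F^{dv}(o,o)\ge\alpha\,\ell^{-2}(1-1/\ell)^{21\ell}\ge4^{-21}/\ell .
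\end{equation}

Now let $x=(i,k)$ and $y=(0,k')$. The end of each lap leads to $o$ with probability at least $1/\ell$, so $\PP^F_x(\tau_{\{o\}}\le2d\ell^2)\ge1/2$. Moreover, $\tau_{\{o\}}\equiv-k\pmod d$ and $F^{k'}(o,y)=1$. Together with \eqref{eq:oo}, this gives
\begin{equation}\label{eq:xy}
F^j(x,y)\gtrsim1/\ell\qquad\text{if }6d\ell^2\le j\le20d\ell^2\text{ and }j\equiv k'-k\pmod d .
\end{equation}

Take $n=20d\ell^2$. Then $P^n=\PE[F^J]$, where $J$ is binomial with parameters $n$ and $1-h$. By Hoeffding's inequality, $\PP(J<6d\ell^2)\le e^{-d\ell^2}\le1/(4d)$. We claim that $J$ belongs to each residue class modulo $d$ with probability at least $1/(2d)$. This is clear if $d=1$. If $d\ge2$, then $d\le2h\ell$, so that $hn/d^2\ge10\ell$. Since $|h+(1-h)\ee(\omega)|^2\le1-8h\|\omega\|^2$,
\[
\sum_{m=1}^{d-1}|\PE[\ee(mJ/d)]|\le\sum_{m=1}^{d-1}e^{-4hn\|m/d\|^2}\le2\sum_{m\ge1}e^{-40\ell m^2}\le\frac12 ,
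\]
and Fourier inversion proves the claim. By \eqref{eq:xy}, $P^n(x,y)\gtrsim1/(d\ell)$ for every $x$ and for each of the $d\ell$ points $y$ of loop $0$. This is a Doeblin condition for $P^n$ with a universal constant, so $\tmix(P)\lesssim n$. \qed

\subsection{Proof of Proposition~\ref{prop:resonance}}\label{sec:resonance}

If $\Omega_s\subset\Iset$, both claims hold. So let $\omega\in\Omega_s\setminus\Iset$. We must prove that $s\gtrsim1$, and that $\Omega_s$ is a union of at most $Ks^6$ sets of diameter at most $1/(4b)$. For the moment we assume only that $s\le L/28$.

By symmetry we may take $\omega\in(0,1/2]$. Let $r_j\in(-1/2,1/2]$ be congruent to $j\omega$ modulo one. The inequalities $1-\cos(2\uppi r)\ge8r^2$ and $|\sin(2\uppi r)-2\uppi r|\le2\uppi^2r^2$, valid for $|r|\le1/2$, give
\begin{equation}\label{eq:moments}
\sum_j\varrho(j)r_j^2\le\frac s{8bL},\qquad
\Big|\sum_j\varrho(j)r_j\Big|\le\frac{1+\uppi^2/4}{2\uppi}\,\frac s{bL}\le\frac1{28b}.
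\end{equation}
On the other hand, $\sum_j\varrho(j)|r_j|\ge1/(14b)$ by Lemma~\ref{lem:phase}(ii). Errors of both signs must therefore be present:
\begin{equation}\label{eq:signs}
\sum_{j:\,r_j>0}\varrho(j)|r_j|\ge\frac1{56b},\qquad \sum_{j:\,r_j<0}\varrho(j)|r_j|\ge\frac1{56b}.
\end{equation}

\medskip\noindent\emph{Case 1: $L^2=b$.} Put
\[
\delta=14s/L,\qquad N=224b\delta,\qquad \Jset_\pm=\{1\le j\le N:0<\pm r_j\le\delta\},
\]
so that $N\lesssim sL$ and $N\delta\lesssim s^2$. By \eqref{eq:moments}, the indices with $|r_j|>\delta$ contribute at most $1/(112b)$ to either sum in \eqref{eq:signs}. By \eqref{eq:kac2}, those with $|r_j|\le\delta$ and $j>N$ contribute at most $\delta/N=1/(224b)$. Hence $\delta\varrho(\Jset_\pm)\ge1/(224b)$, that is,
\begin{equation}\label{eq:mass}
\varrho(\Jset_\pm)\ge1/N .
\end{equation}

Take any $j_+\in\Jset_+$ and $j_-\in\Jset_-$, and let $g=\gcd(j_+,j_-)$. The number
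\[
D=j_-r_{j_+}-j_+r_{j_-}=j_+(j_-\omega-r_{j_-})-j_-(j_+\omega-r_{j_+})
\]
is positive by the first expression and an integer multiple of $g$ by the second. Therefore
\begin{equation}\label{eq:det}
1\le g\le D\le2\delta\max\{j_+,j_-\}\le2N\delta\lesssim s^2 .
\end{equation}
This proves that $s\gtrsim1$.

The points $(j,r_j)$ belong to the lattice $\{(j,j\omega-a):j,a\in\mathbb Z\}$, which has covolume one. Since $D\neq0$, the lattice points in the rectangle $[0,N]\times[-\delta,\delta]$ are not collinear. Pick's formula, applied to their convex hull, shows that there are at most $4N\delta+2\lesssim s^2$ of them. By \eqref{eq:mass}, we can thus choose $j_+$ and $j_-$ with $\varrho(j_\pm)\gtrsim1/(s^3L)$.

These two atoms of $\varrho$ constrain every $\omega'\in\Omega_s$. Indeed, $8\varrho(j_\pm)\|j_\pm\omega'\|^2\le\Re\Psi(\omega')\le s/L^3$, so that
\[
\|j_\pm\omega'\|\le\delta':=Ks^2/L .
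\]
Let $j$ be the larger and $j'$ the smaller of $j_+$ and $j_-$. Represent $\omega'$ by a real number, and choose integers $a,a'$ with $|j\omega'-a|\le\delta'$ and $|j'\omega'-a'|\le\delta'$. Then $j'a-ja'$ is a multiple of $g$ of modulus at most $2N\delta'$, so it has at most $1+4N\delta'/g$ possible values. Each value leaves $g$ possibilities for $a$ modulo $j$. The point $a/j\in\TT$ therefore takes at most $g+4N\delta'\lesssim s^3$ values. By \eqref{eq:det}, its distance from $\omega'$ is at most $\delta'/j\le2\delta\delta'\lesssim s^3/b$. So $\Omega_s$ is covered by at most $Ks^6$ arcs of length $1/(4b)$.

\medskip\noindent\emph{Case 2: $h>0$ and $hL^3=b$.} Let $q=\varrho(\{j:j\omega>1/2\})$. By \eqref{eq:kac2}, $q\le2\omega$. Since $r_j<0$ implies $j\omega>1/2$, the Cauchy--Schwarz inequality, \eqref{eq:moments} and \eqref{eq:signs} give $(56b)^{-2}\le qs/(8bL)$. Thus
\begin{equation}\label{eq:q}
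2\omega\ge q\gtrsim\frac L{sb}.
\end{equation}

We next show that holding forces
\begin{equation}\label{eq:lazy}
\Re\Psi(\omega)\gtrsim h\omega q .
\end{equation}
Write $P=h\,\Id+(1-h)P_0$, with $P_0$ a Markov kernel, and generate the chain from $\pi_\Cset$ by tossing a coin at each step. Let $J\ge0$ be the number of $P_0$-moves that land outside $\Cset$ before time $\sigma_\Cset$. Then $\sigma_\Cset=1+G_1+\dots+G_J$, where the sojourn times $G_i$ are independent of each other and of $J$, and $\PP(G_i=m)=(1-h)h^{m-1}$ for $m\ge1$. We have $\PE[G_i]\le2$ and
\[
|\PE[\ee(\omega G_i)]|^2=\frac{(1-h)^2}{(1-h)^2+2h(1-\cos2\uppi\omega)}\le\frac1{1+16h\omega^2}.
\]
Consequently,
\[
1-\Re\PE[\ee(\omega\sigma_\Cset)\mid J]\ge1-(1+16h\omega^2)^{-J/2}\gtrsim\min\{1,h\omega^2J\}\ge\frac{h\omega}8\min\{1,8\omega J\}.
\]
If $\omega\sigma_\Cset>1/2$, then $\sigma_\Cset\ge2$ and $\sigma_\Cset-1\ge\sigma_\Cset/2>1/(4\omega)$. Markov's inequality thus gives $\PP(\omega\sigma_\Cset>1/2\mid J)\le\min\{1,8\omega J\}$. Taking expectations and multiplying by $\pi(\Cset)$ proves \eqref{eq:lazy}.

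Combine \eqref{eq:q} and \eqref{eq:lazy} with $\Re\Psi(\omega)\le s/(bL)$ and $hL^3=b$. We find universal constants $c_1,K_1>0$ such that, for every $s\le L/28$,
\begin{equation}\label{eq:window}
\frac{c_1L}{sb}\le\|\omega\|\le\frac{K_1s^2L}b\qquad\text{for all }\omega\in\Omega_s\setminus\Iset .
\end{equation}
In particular, $s\gtrsim1$. Suppose now that $s\le L/112$. By \eqref{eq:window}, every point of $\Omega_s$ is within $Ks^2L/b$ of the origin. So $\Omega_s$ can be cut into at most $Ks^3$ pieces of diameter less than $c_1L/(4sb)$. By \eqref{eq:subadd}, the difference of two points of the same piece lies in $\Omega_{4s}$. By \eqref{eq:window} with $4s$ in place of $s$, this difference must belong to $\Iset$. Each piece therefore has diameter at most $1/(4b)$. Since $s^3\lesssim s^6$, the proposition follows. \qed

\end{document}
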